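# A Constant-Factor Characterization of Energy Sharing Efficiency under Symmetric Convex Network Constraints and Independent Private Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—An energy sharing market should respect network constraints, attract voluntary participation, and need no subsidy, although prosumers' costs are private. This paper determines, up to a constant factor, the fraction of the socially optimal gain that such a market can guarantee on a given network. Costs are independent, with finitely supported distributions known to the platform. Participation and budget conditions hold in expectation. In the basic model, costs are quadratic with known curvature, and feasible trades form a symmetric compact convex set. Let $\gamma$ be the largest factor by which the expected optimal gain falls when the signs of the marginal costs are flipped at random. We prove that the best guarantee over all mechanisms lies between $1/(1+\gamma)$ and $8/\gamma$, and that the lower bound is sharp as a function of $\gamma$. Bounded asymmetry and privately known cost curves of bounded curvature ratio are covered with explicit extra factors. In the basic model, one third of the optimal gain is achievable on every radial DC network, and on every meshed one with equal curvatures and equal phase-angle margins.

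**Index Terms**—prosumers, networked energy sharing, private information, second-best mechanism, gains from trade

## Nomenclature

| Symbol | Meaning |
|---|---|
| $I$, $\mathcal Q$ | Number of prosumers; set of feasible trades |
| $q_i$, $v_i(q_i)$ | Purchase of prosumer $i$; resulting cost saving |
| $m_i$, $c_i$ | Private marginal cost; public curvature parameter |
| $B_l$, $F_l$, $\tilde F_l$ | Susceptance and residual flow limits of line $l$ |
| $\rho$, $\chi$, $\kappa$ | Constants in Conditions A1, A2 and A3 |
| $\mathrm{FB}$, $\mathrm{SB}$ | First-best and second-best expected gains |
| $\eta$, $\gamma$ | Achievable efficiency; sign-flip index |

## I. Introduction

Rooftop generation, batteries and flexible loads allow a customer to buy energy in one hour and sell it in the next. Energy sharing lets these prosumers assign a required adjustment to those who can make it most cheaply. A sharing platform must keep power flows within limits, give each prosumer a reason to join, and cover its own payments. It must do so without knowing the prosumers' costs.

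Chen, Zhao, Low and Wierman [1] posed this design problem and proposed a market with scalar bids and nodal prices. They showed that congestion can destroy its pure equilibrium, and restored a unique, nearly optimal one by price regulation. The regulated price, however, is computed from each prosumer's true marginal cost. Their work therefore leaves a basic question open. *When costs are private, how much of the gain from sharing can any mechanism secure on a given network?*

Studies of price-making participants mostly assume complete information. The efficiency loss of scalar supply function bidding was bounded in [2], and network constraints were added in [3], [4]. Reference [5] implements the optimal dispatch in a Nash equilibrium, where each participant responds to the actual messages of the others. Work on coordinated trading shows that bilateral trades suffice on radial networks, while loops can require multilateral ones [6], [7]. These results do not account for the rents that private information commands.

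Mechanism design does account for them. Efficient bilateral trade can require a subsidy [8], and a project involving many privately informed parties can fail almost surely [9]. In contrast, an equal partnership with identically distributed values can be dissolved efficiently [10]. Optimal mechanisms for one good and traders without fixed roles were derived in [11], [12]. For fixed buyer and seller roles, a constant fraction of the optimal gain was first obtained in [13]. The sharp fraction for bilateral trade is $1/2$ [14], and this guarantee extends to matching markets [15] and multidimensional markets [16]. Conditions for self-financing efficient trade in buyer–seller networks appear in [17]. To our knowledge, no earlier result identifies the achievable fraction for an arbitrary given power network.

This paper answers the question up to a constant factor, for independent costs with known, finitely supported distributions. There are three contributions.

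1) **Characterization of Achievable Efficiency.** For quadratic costs with known curvature and any symmetric compact convex set of trades, the best guarantee lies between $1/(1+\gamma)$ and $8/\gamma$ (Theorem 1). The index $\gamma$ is defined by the dispatch problem alone. The lower bound is sharp (Proposition 3). Theorem 1 also covers bounded asymmetry and bounded private curvature, with extra factors.

2) **Guarantees That Do Not Depend on Topology.** Suppose neighboring phase-angle margins and neighboring curvatures in a DC network differ by at most a factor $\kappa$. With known curvature, a fraction $1/(1+2\kappa)$ is achievable, however many loops there are. No guarantee above $1/\kappa$ holds for all such networks (Theorem 2).

3) **Implementation by Market Clearing.** For quadratic costs with known curvature, an optimal mechanism applies the clearing rule of [1], with prosumer-specific sensitivities, to adjusted reports. Suitable payments make truthful reporting a dominant strategy (Theorem 3).

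Section II gives the model. Section III characterizes the achievable efficiency, Section IV treats DC networks, and Section V discusses implementation. Sections VI–VIII contain extensions, a comparison with earlier work, and the conclusion. Proofs are in the appendices.

## II. Networked Energy Sharing with Private Costs

### A. Problem description

As in [1], prosumer $i\in\{1,\dots,I\}$ must reduce its grid purchase by $D_i$. If it buys $q_i$ through sharing, it adjusts its own production by $D_i-q_i$ at cost $J_i(D_i-q_i)$. Its saving relative to self-sufficiency is
$$v_i(q_i)=J_i(D_i)-J_i(D_i-q_i).$$
We call the function $v_i$ its *type*.

The trade vector $q$ must lie in a public set $\mathcal Q\subset\mathbb R^I$. The main example is a connected DC network with one prosumer per bus:
$$\mathcal Q=\Big\{q:\ \sum_i q_i=0,\quad -\tilde F_l\le\sum_i\pi_{il}q_i\le F_l\ \ \forall l\Big\}.\tag{1}$$
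Here $\pi_{il}$ are the line flow distribution factors, and $0<F_l,\tilde F_l<\infty$. Our first theorem needs only the following condition.

**A1:** $\mathcal Q$ is compact and convex, contains a nonzero point, and satisfies $-\mathcal Q\subseteq\rho\mathcal Q$ for some $\rho\ge1$.

A1 implies $0\in\mathcal Q$. We call $\mathcal Q$ *symmetric* if $\rho=1$. The set (1) satisfies A1 with $\rho=\max_l\max\{F_l/\tilde F_l,\tilde F_l/F_l\}$. Public capacity limits and linearized voltage limits may be added, provided they are slack at $q=0$.

**A2:** There are public constants $c_i>0$ and $\chi\ge1$ such that every type $v_i$ is continuous and, for some $m_i\in\mathbb R$ depending on the type,
$$m_iq_i-\chi c_iq_i^2\le v_i(q_i)\le m_iq_i-c_iq_i^2\qquad\forall q_i .$$

A2 holds with $m_i=J_i'(D_i)$ whenever $2c_i\le J_i''\le2\chi c_i$, so the whole cost curve may be private. The case $\chi=1$ is the quadratic model of [1] with $c_i$ known and the linear cost coefficient private.

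A *prior* $f=(f_1,\dots,f_I)$ gives each prosumer a distribution $f_i$ with finite support $T_i$. Types are drawn independently. The prior is common knowledge, and each prosumer observes only its own type.

### B. Admissible mechanisms

A mechanism maps reported types to payments and a lottery over $\mathcal Q$. A prosumer's utility is its saving minus its payment.

**Definition 1.** (Admissible Mechanism) A mechanism is *admissible* for $f$ if:

1. truthful reporting maximizes every type's expected utility when the others are truthful;
2. every type has nonnegative expected utility;
3. the expected total payment to the platform is nonnegative.

By the revelation principle, this covers every Bayes–Nash equilibrium of every bidding procedure that meets conditions 2 and 3. Any price regulation based on submitted information is included.

Let $\mathrm{OPT}(v)=\max_{q\in\mathcal Q}\sum_iv_i(q_i)$. The *first-best* gain is $\mathrm{FB}(f)=\mathbb E\,\mathrm{OPT}(v)$. The *second-best* gain $\mathrm{SB}(f)$ is the largest value of $\mathbb E\sum_iv_i(q_i)$ over admissible mechanisms.

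**Definition 2.** (Achievable Efficiency) For given $\mathcal Q$, $c$ and $\chi$,
$$\eta=\inf_f\ \mathrm{SB}(f)/\mathrm{FB}(f),$$
where $f$ ranges over priors that satisfy A2 and have $\mathrm{FB}(f)>0$.

Efficiency is measured by the gain over self-sufficiency, so a market without trade scores zero.

### C. The sign-flip index

Write $C(q)=\sum_ic_iq_i^2$ and
$$W(m)=\max_{q\in\mathcal Q}\ \{m\cdot q-C(q)\}.\tag{2}$$
This is the socially optimal gain for quadratic costs. The function $W$ is convex and nonnegative. Let $\varepsilon_1,\dots,\varepsilon_I$ be independent uniform signs, and let $\circ$ denote the componentwise product.

**Definition 3.** (Sign-Flip Index)
$$\gamma=\sup_{m:\,W(m)>0}\ \frac{W(m)}{\mathbb E\,W(\varepsilon\circ m)}.$$

Always $1\le\gamma\le2^I$. The index is large when some valuable trade needs many prosumers to want to move in one prescribed pattern. It is an analogue of the constant of random unconditional divergence in Banach space theory [18].

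## III. Achievable Efficiency of Networked Sharing

### A. Characterization

**Theorem 1.** Suppose A1 and A2 hold. Then
$$\frac{1}{\chi\left(1+\frac{1+\rho}{2}\gamma\right)}\ \le\ \eta\ \le\ \frac8\gamma .$$
In particular, if $\rho=\chi=1$, then
$$\frac1{1+\gamma}\le\eta\le\frac8\gamma.\tag{3}$$

The proof is in Appendix C. Since $\eta\le1$, the bounds (3) determine $\eta$ within a factor of 9 for each individual network. A family of markets with bounded $\rho$ and $\chi$ admits a uniform positive guarantee if and only if its indices are bounded.

*Economic intuition:* Information rents can cancel the predictable part of the marginal costs. The platform then effectively faces costs with random signs, which explains the upper bound. Conversely, a network that serves random requests well lets the platform adjust each prosumer's expected trade separately. No prosumer can then hold up the rest.

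### B. Two steps behind the lower bound

The first step replaces the incentive constraints by a perturbation of the prior. Take $\omega\in(0,1]$ and distributions $h_i$ on $T_i$. Let $f^{\omega,h}$ be the independent prior with marginals $\omega f_i+(1-\omega)h_i$.

**Proposition 1.** For any compact $\mathcal Q\ni0$ and any prior on continuous types with $v_i(0)=0$,
$$\mathrm{SB}(f)\ \ge\ \inf_{\omega,h}\ \frac{\mathrm{FB}(f^{\omega,h})}{\omega}.$$

The proof is in Appendix A. It uses the dual flows of [19]. Reading such flows as Markov generators and applying Jensen's inequality is an idea used in [16].

The second step bounds the damage done by the perturbation. A *centered rule* is a map $q:\{-1,1\}^I\to\mathcal Q$ with $\mathbb E\,q(\varepsilon)=0$. Define
$$W^\circ(m)=\max_{q(\cdot)\text{ centered}}\ \mathbb E\big[(\varepsilon\circ m)\cdot q(\varepsilon)-C(q(\varepsilon))\big].$$
Clearly $W^\circ(m)\le\mathbb E\,W(\varepsilon\circ m)$.

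**Proposition 2.** Suppose A1 and A2 hold, and $W(m)\le\Gamma\,W^\circ(m)$ for all $m$. Then, for all $f$, $\omega$ and $h$,
$$\mathrm{FB}(f^{\omega,h})\ge\frac{\omega}{\chi(1+\Gamma)}\,\mathrm{FB}(f).$$
Consequently $\eta\ge1/(\chi(1+\Gamma))$.

The proof is in Appendix B. The bound is linear in $\omega$, although all $I$ prosumers keep their original draws with probability only $\omega^I$. This relies on prosumers being able to trade in both directions. With one fixed buyer and one fixed seller, the corresponding factor can be as small as $\omega^2$.

### C. Sharpness of the lower bound

**Proposition 3.** Let $\chi=1$ and $c_i=1$. For every $t\ge1$, there is a sequence of symmetric polytopes of balanced trades along which $\gamma\to t$ and $\eta\to1/(1+t)$.

The proof is in Appendix D. These polytopes satisfy A1, but we do not claim that they have the form (1).

## IV. Efficiency on DC Networks

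### A. Bounds from local network data

The ratios $F_l/B_l$ and $\tilde F_l/B_l$ are the *phase-angle margins* of line $l$. The following condition compares neighboring elements only.

**A3:** There is $\kappa\ge1$ such that $c_j\le\kappa c_i$ for all adjacent buses $i,j$, and
$$\frac{\max\{F_{l'},\tilde F_{l'}\}}{B_{l'}}\le\kappa\,\frac{\min\{F_l,\tilde F_l\}}{B_l}$$
whenever $l=l'$, or $l$ and $l'$ share a bus and lie on a common cycle.

**Theorem 2.** Let $\mathcal Q$ be given by (1), and suppose A2 holds.

(a) If the network is radial and $F_l=\tilde F_l$ for all $l$, then $\gamma\le2$ and $\eta\ge1/(3\chi)$, for arbitrary $c_i$.

(b) Under A3, for any topology, $\gamma\le2\kappa$ and $\eta\ge1/(\chi(1+2\kappa))$.

(c) For every $\kappa\ge1$, there is a sequence of networks satisfying A3, with symmetric limits and $c_i=1$, along which $\gamma\to2\kappa$ and $\limsup\eta\le1/\kappa$.

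The proof is in Appendix E. For $\chi=1$, the worst efficiency over all networks satisfying A3 therefore lies between $1/(1+2\kappa)$ and $1/\kappa$.

### B. Examples

**Example 1:** Take any meshed network of identical lines, with equal $c_i$ and $\chi=1$. If the lines are initially unloaded, then $\kappa=1$ and one third of the optimal gain is achievable. If each line is preloaded to at most 20% of its rating, A3 holds with $\kappa=1.2/0.8$, and one quarter is achievable. Neither guarantee depends on the number of buses or loops.

**Example 2:** Join a hub to $n$ buses by lines of susceptance $1$ and limit $\kappa$. Join each pair of those buses by a weak line with susceptance and limit both equal to $n^{-2}$. Let all $c_i=1$. The weak lines carry almost no power, but they force the flows on the strong lines to differ by at most $1$. A large trade with the hub must then be made by everyone together. These are the networks of Theorem 2(c). Adding prosumers does not remove their inefficiency.

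## V. Implementation by Market Clearing

In [1], the platform receives bids $b_i$, sets $q_i=b_i-a\lambda_i$, and minimizes $\sum_i\lambda_i^2$ subject to $q\in\mathcal Q$. With individual sensitivities $a_i=1/(2c_i)$, the rule becomes
$$\min_\lambda\ \sum_ia_i\lambda_i^2\quad\text{s.t.}\quad (b_i-a_i\lambda_i)_{i=1}^I\in\mathcal Q.\tag{4}$$
Its trade vector is the maximizer in (2) for $m_i=b_i/a_i$.

**Theorem 3.** Suppose A1 and A2 hold with $\chi=1$, and $\mathrm{FB}(f)>0$. There are functions $\hat m_i$, depending on $f$, and payments with the following property. The mechanism that collects reports $m_i$ and solves (4) with $b_i=a_i\hat m_i(m_i)$ is admissible, attains $\mathrm{SB}(f)$, and makes truthful reporting a dominant strategy.

The proof is in Appendix F. It follows the usual virtual-value argument [8] and the passage from Bayesian to dominant-strategy incentives (see [21]). Participation and the budget still hold in expectation. Thus, for quadratic costs, the lower bounds above can be met with the clearing problem (4), by changing only the bids and the payments.

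## VI. Possible Extensions

1) **Several periods and losses.** Appendices A–C use only that $C$ is a positive semidefinite quadratic form. Theorem 1 therefore holds when $q_i$ and $m_i$ are vectors indexed by time, with one sign $\varepsilon_i$ per prosumer. A public convex quadratic loss cost may also be added to $C$ and charged to both the gain and the budget.

2) **Exact budget balance.** Let $P_i(v_i)$ be the expected payment of type $v_i$, with mean $\bar P_i$. For $I\ge2$, charge prosumer $i$
$$P_i(v_i)-\frac1I\sum_j\bar P_j-\frac1{I-1}\sum_{j\ne i}\big(P_j(v_j)-\bar P_j\big).$$
These charges sum to zero at every report profile and preserve admissibility, though not dominant strategies. This device is standard [22].

3) **Common weather conditions.** If types are independent conditional on a public signal, the lower bounds apply to each value of the signal, and hence on average.

## VII. Comparison with Previous Work

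1) *Private costs and all mechanisms.* References [1], [3], [4] bound the loss of particular markets under complete information. Theorem 1 bounds the best of all admissible mechanisms from both sides, for each fixed network and its actual line limits.

2) *Coupled trades.* The one-half guarantees of [14]–[16] concern buyers and sellers with fixed roles. Theorem 2(c) shows that power networks admit no universal constant, even with $\rho=\chi=1$. Theorem 1 identifies the quantity that takes its place. Conversely, A1 excludes fixed roles, so our theorem does not imply those results.

3) *Partnerships and public projects.* References [10] and [9] give a favorable and an unfavorable outcome in separate models. The index $\gamma$ measures where a given sharing problem lies between these two situations.

## VIII. Conclusion

For independent private costs with bounded curvature ratio, and convex trading constraints with bounded asymmetry, the best efficiency guarantee of energy sharing is of order $1/\gamma$. On DC networks with comparable curvatures, loops cause large unavoidable losses only when phase-angle margins are uneven. We have not optimized the constant 8 or the dependence on $\rho$ and $\chi$. The mechanisms use the prior, and we make no claim about the complexity of computing them or $\gamma$. Nonconvex AC constraints remain open, although Proposition 1 applies to them.

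## Appendix A: Proof of Proposition 1

*Part 1: Duality.* Fix an allocation rule. For $v,v'\in T_i$, let $x_i(v',v)$ be the expectation of $v'(q_i)$ when $i$ reports $v$ and the others are truthful. There are finitely many report profiles, and each lottery enters only through the means of finitely many continuous functions on $\mathcal Q$. The set $\mathcal X$ of attainable arrays $x$ is therefore compact and convex.

The expected gain is $G(x)=\sum_{i,v}f_i(v)x_i(v,v)$. Let $U_i(v)$ denote expected utility, so that type $v$ pays $x_i(v,v)-U_i(v)$ in expectation. The rule has admissible payments exactly when some $U\ge0$ satisfies
$$U_i(v')-U_i(v)\ge x_i(v',v)-x_i(v,v)\quad\forall i,v,v',\qquad \sum_{i,v}f_i(v)U_i(v)\le G(x).\tag{A.1}$$

Let $\mathcal D$ be the convex cone of $(\tau,\mu)\ge0$ such that
$$\sum_{v}\big[\mu_i(v',v)-\mu_i(v,v')\big]\le\tau f_i(v')\qquad\forall i,v',\tag{A.2}$$
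and put
$$L(x;\tau,\mu)=(1+\tau)G(x)-\sum_{i,v,v'}\mu_i(v',v)\big[x_i(v',v)-x_i(v,v)\big].$$
By Farkas' lemma, (A.1) has a solution $U\ge0$ if and only if $L\ge G(x)$ throughout $\mathcal D$. Hence $\inf_{\mathcal D}L$ equals $G(x)$ in that case and $-\infty$ otherwise.

For a continuous biaffine function on a product of convex sets, the first of which is compact, $\max\inf=\inf\max$ [23]. Thus
$$\mathrm{SB}(f)=\inf_{\mathcal D}\max_{\mathcal X}L.\tag{A.3}$$

*Part 2: A coupling.* Fix $(\tau,\mu)\in\mathcal D$ and set $\omega=1/(1+\tau)$. Define a matrix $A_i$ on $T_i$ by
$$A_i(v,v')=\omega\mu_i(v',v)/f_i(v)\qquad(v'\ne v),$$
with diagonal entries that make each row sum to zero. Give type $v$ the virtual saving function
$$\Phi_i(v)=v-\sum_{v'}A_i(v,v')\,v'.$$
Collecting terms gives $L=\omega^{-1}\mathbb E\sum_i\Phi_i(v_i)(q_i)$. Maximizing separately at each profile,
$$\max_{\mathcal X}L=\omega^{-1}\,\mathbb E_{v\sim f}\,\mathrm{OPT}\big(\Phi_1(v_1),\dots,\Phi_I(v_I)\big).\tag{A.4}$$

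The matrix $A_i$ generates a finite Markov chain. Therefore
$$K_i=(\mathrm{Id}-A_i)^{-1}=\int_0^\infty e^{-s}e^{sA_i}\,ds$$
is a stochastic matrix. By the definition of $\Phi_i$,
$$\sum_vK_i(u,v)\,\Phi_i(v)=u\qquad\forall u\in T_i.\tag{A.5}$$

Regard $f_i$ as a row vector. Condition (A.2) says $f_iA_i\le\omega\tau f_i=(1-\omega)f_i$. So $f_i(\mathrm{Id}-A_i)$ is at least $\omega f_i$ componentwise, and its entries sum to one. It thus equals $\omega f_i+(1-\omega)h_i$ for some distribution $h_i$. Equivalently,
$$f_i=\big(\omega f_i+(1-\omega)h_i\big)K_i.\tag{A.6}$$

Draw $u\sim f^{\omega,h}$, and then independently draw each $v_i\sim K_i(u_i,\cdot)$. By (A.6), $v\sim f$. By (A.5), $\mathbb E[\Phi_i(v_i)\mid u]=u_i$. The function $\mathrm{OPT}$ is convex, being a maximum of linear functions of the profile. Jensen's inequality shows that (A.4) is at least $\omega^{-1}\mathrm{FB}(f^{\omega,h})$. Now apply (A.3). ∎

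## Appendix B: Proof of Proposition 2

Fix $x,z\in\mathbb R^I$. Independently for each $i$, let $b_i=x_i$ with probability $\omega$, and $b_i=z_i$ otherwise. We first prove
$$\omega W(x)\le(1+\Gamma)\,\mathbb E\,W(b).\tag{B.1}$$

Put $\bar b=\mathbb E\,b$, $\Delta=x-z$ and $s=\omega(1-\omega)$. Then $b=\bar b+\zeta\circ\Delta$, where the $\zeta_i\in\{1-\omega,-\omega\}$ are independent, with mean zero and variance $s$. Also $x=\bar b+(1-\omega)\Delta$.

Let $y$ attain $W(x)$. Since $\omega y\in\mathcal Q$ and $\omega=\omega^2+s$,
$$\omega W(x)=\big[\bar b\cdot\omega y-C(\omega y)\big]+s\big[\Delta\cdot y-C(y)\big]\le W(\bar b)+sW(\Delta).\tag{B.2}$$
Jensen's inequality gives $W(\bar b)\le\mathbb E\,W(b)$.

For the second term, take a centered rule $q$ attaining $W^\circ(\Delta)$. Write its Fourier–Walsh expansion [20] as
$$q(\varepsilon)=\sum_{S\ne\emptyset}\hat q(S)\prod_{i\in S}\varepsilon_i.$$
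The constant term vanishes because the rule is centered. At any point of $[-1,1]^I$, this multilinear polynomial is a convex combination of its values at the vertices. Hence $q(\zeta)\in\mathcal Q$. Independence gives
$$\mathbb E\,q(\zeta)=0,\qquad \mathbb E[\zeta_iq_i(\zeta)]=s\,\hat q_i(\{i\})=s\,\mathbb E[\varepsilon_iq_i(\varepsilon)],$$
$$\mathbb E\,C(q(\zeta))=\sum_{S\ne\emptyset}s^{|S|}C(\hat q(S))\le s\,\mathbb E\,C(q(\varepsilon)).$$
Using $q(\zeta)$ as a feasible trade for $b$, we obtain
$$\mathbb E\,W(b)\ge sW^\circ(\Delta)\ge sW(\Delta)/\Gamma.$$
Substituting both estimates in (B.2) proves (B.1).

By A2, a type profile $v$ with marginal costs $m$ satisfies
$$W(m)/\chi\le\mathrm{OPT}(v)\le W(m).\tag{B.3}$$
For the left inequality, use the trade $y/\chi$, where $y$ attains $W(m)$.

Finally, draw $v\sim f$ and $v'\sim h$ independently. Keep each $v_i$ independently with probability $\omega$, and otherwise replace it by $v_i'$. The resulting profile has law $f^{\omega,h}$. Conditional on $(v,v')$, apply (B.1) to their marginal costs. Averaging and using (B.3) proves the first claim. The second follows from Proposition 1. ∎

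## Appendix C: Proof of Theorem 1

*Part 1: Lower bound.* Fix $m$, and let $y(\varepsilon)$ attain $W(\varepsilon\circ m)$. Set
$$q(\varepsilon)=\frac{y(\varepsilon)-y(-\varepsilon)}{1+\rho}.$$
This is a convex combination of $y(\varepsilon)$ and $-y(-\varepsilon)/\rho$, both of which lie in $\mathcal Q$. It is odd in $\varepsilon$, so it is a centered rule. With $r=2/(1+\rho)\le1$,
$$\mathbb E[(\varepsilon\circ m)\cdot q]=r\,\mathbb E[(\varepsilon\circ m)\cdot y],\qquad \mathbb E\,C(q)\le r^2\,\mathbb E\,C(y)\le r\,\mathbb E\,C(y).$$
Therefore $W^\circ(m)\ge r\,\mathbb E\,W(\varepsilon\circ m)\ge rW(m)/\gamma$. Apply Proposition 2 with $\Gamma=\gamma/r$.

*Part 2: Upper bound.* We use a discrete form of the rent bound of [8].

**Lemma 1.** Let $X$ take values $x_1>\dots>x_K$ with positive probabilities. For $0\le\alpha<1$, set $\varphi(x_1)=x_1$ and
$$\varphi(x_k)=x_k-\alpha\,\frac{\Pr(X>x_k)}{\Pr(X=x_k)}\,(x_{k-1}-x_k)\qquad(k\ge2).$$
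Let $g\in\mathbb R^I$ and $v_i(q_i)=g_iX_iq_i-c_iq_i^2$, where the $X_i$ are independent copies of $X$. Then
$$\mathrm{SB}\le\frac1{1-\alpha}\,\mathbb E\,W\big(g_1\varphi(X_1),\dots,g_I\varphi(X_I)\big).$$

*Proof.* Take an admissible mechanism with expected gain $G$, and put $Y_i(k)=\mathbb E[g_iq_i\mid X_i=x_k]$. Truthfulness gives
$$U_i(x_{k-1})\ge U_i(x_k)+(x_{k-1}-x_k)Y_i(k).$$
Summing these inequalities and using $U_i(x_K)\ge0$,
$$\mathbb E\,U_i\ge\sum_{k\ge2}\Pr(X>x_k)(x_{k-1}-x_k)Y_i(k).$$
The budget condition is $\sum_i\mathbb E\,U_i\le G$. Hence
$$(1-\alpha)G\le G-\alpha\sum_i\mathbb E\,U_i\le\mathbb E\Big[\sum_ig_i\varphi(X_i)q_i-C(q)\Big].$$
Bounding the last integrand by $W$ proves the lemma. ∎

For an integer $N\ge1$, let $X$ take the decreasing values
$$x_j=\frac{2N(N+1)}{j(j+1)}-1,\qquad j=N,\dots,2N.$$
Give $x_N=1$ probability $1/2$, and every other value probability $1/(2N)$. For $j>N$,
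$$\frac{\Pr(X>x_j)}{\Pr(X=x_j)}=j-1,\qquad x_{j-1}-x_j=\frac{2(1+x_j)}{j-1}.$$
With $\alpha=1/2$, this gives $\varphi(x_j)=-1$ for $j>N$, while $\varphi(x_N)=1$. So $\varphi(X)$ is a uniform sign, and Lemma 1 yields
$$\mathrm{SB}\le2\,\mathbb E\,W(\varepsilon\circ g).$$

A telescoping sum gives $\bar x:=\mathbb E X=N/(2N+1)$. By Jensen's inequality, and by scaling the optimal trade for $g$ by $\bar x$,
$$\mathrm{FB}\ge W(\bar xg)\ge\bar x^2W(g).$$
These types satisfy A2 for every $\chi\ge1$. Whenever $W(g)>0$, letting $N\to\infty$ gives $\eta\le8\,\mathbb E\,W(\varepsilon\circ g)/W(g)$. Taking the infimum over $g$ completes the proof. ∎

## Appendix D: Proof of Proposition 3

Take two groups of $n$ prosumers. Let $\mathcal P$ consist of the vectors in $[-1,1]^{2n}$ that sum to zero within each group. Let $u$ equal $1$ on the first group and $-1$ on the second. Set
$$\mathcal Q=\operatorname{conv}\big(\mathcal P\cup\{tu,-tu\}\big).$$

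*Part 1: The index.* Fix $m$. Let $w_i$ maximize $m_iw-w^2$ over $[-1,1]$, and put $H=\sum_i(m_iw_i-w_i^2)$. Since $\mathcal Q\subseteq[-t,t]^{2n}$ and $t\ge1$, we have $W(m)\le tH$. Also $m_iw_i\ge2w_i^2$, so $\sum_im_iw_i\le2H$.

Within each group, let $\bar w$ be the average of $\varepsilon_jw_j$, and define
$$q_i=\frac{\varepsilon_iw_i-\bar w}{1+|\bar w|}.$$
Then $q\in\mathcal P$ and $C(q)\le\sum_iw_i^2$. We have $\mathbb E|\bar w|\le n^{-1/2}$. Because $x\mapsto x/(1+|x|)$ is 1-Lipschitz,
$$\Big|\mathbb E\,\frac{\varepsilon_i\bar w}{1+|\bar w|}\Big|\le\frac{|w_i|}{n}.$$
Thus $\mathbb E[\varepsilon_im_iq_i]\ge(1-2n^{-1/2})m_iw_i$, and
$$\mathbb E\,W(\varepsilon\circ m)\ge(1-4n^{-1/2})H.$$
It follows that $\limsup_{n\to\infty}\gamma\le t$.

*Part 2: A prior with a rare low type.* For $0<\alpha<1$ and $0<\delta\le1$, let $X=1-\delta/\alpha$ with probability $\alpha^2$, and $X=1$ otherwise. Use the same $\alpha$ in Lemma 1, and write $R=1-\varphi(X)$. Direct calculation gives
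$$\mathbb E X\ge1-\alpha,\qquad R\ge0,\qquad\mathbb E R=\delta(1+\alpha-\alpha^2).\tag{D.1}$$

Take $\delta=t/(1+t)$ and $g=Mu$ with $M>0$. Let $\bar R$ be the average of the $2n$ variables $R_i$. For $q\in\mathcal P$, we have $u\cdot q=0$, so $\sum_iu_i(1-R_i)q_i\le2n\bar R$. For $q=\pm tu$, the same sum is at most $2nt|1-\bar R|$. By linearity, the larger of these two bounds holds on all of $\mathcal Q$. Lemma 1 gives
$$\mathrm{SB}\le\frac{2nM}{1-\alpha}\,\mathbb E\max\{\bar R,\ t|1-\bar R|\}.$$
The constant trade $tu$ gives $\mathrm{FB}\ge2n\big(Mt(1-\alpha)-t^2\big)$.

Let $M\to\infty$, then $n\to\infty$ using the law of large numbers, and finally $\alpha\to0$. We obtain
$$\limsup_{n\to\infty}\eta\le\frac{\max\{\delta,t(1-\delta)\}}{t}=\frac1{1+t}.$$
Together with Part 1 and $\eta\ge1/(1+\gamma)$, this proves both limits. ∎

## Appendix E: Proof of Theorem 2

For parts (a) and (b), fix $m$ and let $y$ attain $W(m)$. We construct a centered rule of value at least $W(m)/\Gamma$, with $\Gamma=2$ and $\Gamma=2\kappa$ respectively. This gives $\gamma\le\Gamma$, and Proposition 2 gives the bound on $\eta$.

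*Part (a).* Decompose the tree flow of $y$ into path flows from sellers to buyers, each following the original flow direction on every line. Write $y=\sum_Py^P$, where path $P$ has distinct endpoints $i(P)$ and $j(P)$. Define
$$q(\varepsilon)=\sum_P\tfrac12\big(\varepsilon_{i(P)}+\varepsilon_{j(P)}\big)\,y^P.$$
No line flow increases in absolute value, so the rule is feasible. It is centered, and $\mathbb E[\varepsilon_iq_i]=y_i/2$.

Each $q_i$ is $y_i$ times a convex combination of variables with second moment $1/2$. Hence $\mathbb E\,q_i^2\le y_i^2/2$, and the rule has value at least $W(m)/2$.

*Part (b).* Partition the lines into blocks, where two distinct lines belong to the same block if they lie on a common cycle. For a block $\beta$ meeting bus $i$, let $\mathcal L_{i\beta}$ be its lines at $i$, and put $B_{i\beta}=\sum_{l\in\mathcal L_{i\beta}}B_l$. Let $y_{i\beta}$ be the net inflow to $i$ along these lines under the trade $y$. Then $y_i=\sum_\beta y_{i\beta}$. By A3,
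$$|y_{i\beta}|\,\frac{B_l}{B_{i\beta}}\le\kappa\min\{F_l,\tilde F_l\}\qquad\forall l\in\mathcal L_{i\beta}.\tag{E.1}$$

Discard the terms $y_{i\beta}$ whose sign differs from that of $y_i$, and scale down the others. This yields numbers $w_{i\beta}$ of a common sign, with $|w_{i\beta}|\le|y_{i\beta}|$ and $\sum_\beta w_{i\beta}=y_i$.

For a fixed $i$, send $w_{i\beta}B_l/B_{i\beta}$ into $i$ along each $l\in\mathcal L_{i\beta}$, and send nothing on lines not incident to $i$. A cycle through $i$ enters and leaves along two lines of one block, whose angle differences cancel. These flows therefore satisfy Kirchhoff's voltage law, and are the DC flows of a balanced trade $z^i$.

We have $z^i_i=y_i$. The other nonzero entries of $z^i$ lie at neighbors of $i$, and their absolute values sum to $|y_i|$. By A3,
$$C(z^i)\le(1+\kappa)c_iy_i^2\le2\kappa c_iy_i^2.$$

Now set $q(\varepsilon)=\frac1{2\kappa}\sum_i\varepsilon_iz^i$. Each line is used only by the trades of its two endpoints, so (E.1) makes this rule feasible. It is centered, and its value is
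$$\frac{m\cdot y}{2\kappa}-\frac1{4\kappa^2}\sum_iC(z^i)\ge\frac{W(m)}{2\kappa}.$$

*Part (c).* The network of Example 2 satisfies A3, since its margins are $\kappa$ and $1$. Let $\phi_j$ be the flow from the hub to bus $j\in\{1,\dots,n\}$. Every feasible trade satisfies
$$|\phi_j|\le\kappa,\qquad|\phi_j-\phi_k|\le1,\qquad|q_j-\phi_j|\le1/n.\tag{E.2}$$
The trade with $q_j=\phi_j=\kappa$ for all $j$ is feasible. Denote its quadratic cost by $C_0$. Let $g$ be zero at the hub and $M>0$ elsewhere. Then $W(g)\ge Mn\kappa-C_0$.

By (E.2), all $\phi_j$ lie within $1/2$ of a common number in $[-\kappa,\kappa]$. Hence
$$\sum_j\varepsilon_jq_j\le\kappa\Big|\sum_j\varepsilon_j\Big|+\frac n2+1.$$
Letting $M\to\infty$ gives $\gamma\ge n\kappa/(\kappa\sqrt n+n/2+1)$. With part (b), this proves $\gamma\to2\kappa$.

For the efficiency bound, use the prior of Lemma 1 with this $g$ and the variable in (D.1), taking $\delta=1$. Let $\bar R$ be the average of $R_1,\dots,R_n$. Write $\phi_j=\max_k\phi_k-e_j$, where $0\le e_j\le1$. Then (E.2) gives
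$$\sum_j(1-R_j)q_j\le n\kappa|1-\bar R|+n\bar R+1+\bar R.$$
By Lemma 1, $\mathrm{SB}$ is at most $M/(1-\alpha)$ times the expectation of the right side. Also $\mathrm{FB}\ge Mn\kappa(1-\alpha)-C_0$. Letting $M\to\infty$, then $n\to\infty$, and then $\alpha\to0$ gives $\limsup\eta\le1/\kappa$. ∎

## Appendix F: Proof of Theorem 3

*Part 1: Allocation.* When $\chi=1$, a type is a number $m_i$. The right sides of the incentive constraints in (A.1) are then linear in the trades. Replacing each lottery by its mean leaves them unchanged and does not decrease $G$. So $\mathrm{SB}(f)$ is the maximum of a concave function over a compact convex set of deterministic rules and utilities $(q,U)$. Apart from the requirement that trades lie in $\mathcal Q$, only the budget constraint is not affine.

Let $(q,U)$ be optimal. By Theorem 1, $G(q)>0$, so $\mathbb E\,C(q)>0$. The pair $(q/2,U/2)$ satisfies the affine constraints. It satisfies the budget constraint strictly, since
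$$G(q/2)=G(q)/2+\mathbb E\,C(q)/4.$$
By A1, the origin lies in the relative interior of $\mathcal Q$, and hence so do the halved trades.

A concave program with finite value has Lagrange multipliers if some point in the relative interior of its domain is feasible and satisfies the non-affine constraints strictly [24, Theorem 28.2]. Let $\tau$ and $\mu$ be multipliers for the budget and incentive constraints. The part of the Lagrangian that depends on $q$ is
$$(1+\tau)\,\mathbb E\Big[\sum_i\hat m_i(m_i)q_i-C(q)\Big],\qquad \hat m_i(m)=m-\frac{\sum_{m'}\mu_i(m',m)(m'-m)}{(1+\tau)f_i(m)}.$$
The optimal rule maximizes this expression. By strict concavity, at every profile it equals the solution of (4) with $b_i=a_i\hat m_i(m_i)$.

*Part 2: Payments.* Fix $i$ and order its types as $m^1<\dots<m^K$. Given the other reports, let $\Delta_k$ be the change in $q_i$ when $i$'s report rises from $m^k$ to $m^{k+1}$.

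The $i$th component of the maximizer in (2) is nondecreasing in the $i$th coefficient. So $\Delta_k$ is either nonnegative for all reports of the others or nonpositive for all of them. Truthfulness implies $\mathbb E\Delta_k\ge0$. Every profile has positive probability, so $\Delta_k\ge0$ everywhere.

Let $Z_k$ be the expectation of $i$'s payment plus $c_iq_i^2$ when it reports $m^k$. The incentive constraints between adjacent types give
$$Z_{k+1}-Z_k=\theta_k\,\mathbb E\Delta_k\quad\text{for some }\theta_k\in[m^k,m^{k+1}].$$
For the report $m^k$, now charge
$$Z_1+\sum_{j<k}\theta_j\Delta_j-c_iq_i^2.$$
Every type's expected payment is unchanged, so the mechanism remains admissible.

For any reports of the others, moving from report $m^j$ to $m^{j+1}$ changes the utility of true type $m^k$ by $(m^k-\theta_j)\Delta_j$. This is nonnegative for $j<k$ and nonpositive for $j\ge k$. Truthful reporting is therefore a dominant strategy. ∎
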